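\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}

\begin{document}
\begin{frontmatter}

\title{An Elementary Convergence Proof of Gauss-Seidel Iterative
Thresholding for $l_q$ Regularized Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iterative thresholding is a standard tool for $l_q$ ($0<q<1$)
regularized least squares regression. Zeng, Peng and Lin showed that its
Gauss-Seidel version, GAITA, converges to a stationary point whenever
the step size is less than $1/\max_i\|A_i\|_2^2$, where the $A_i$ are
the columns of the design matrix. Their argument rests on the
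Kurdyka-{\L}ojasiewicz inequality. We prove the same theorem, for every
matrix and every $q\in(0,1)$, using undergraduate analysis only. The key
fact is that every nonempty set of stationary points has an isolated
point: otherwise the stationarity equations would produce a bounded
nonconstant entire function. Applied to the limit points of the
algorithm, this fact gives convergence at once.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the $l_q$ regularized least squares problem
\begin{equation}
(l_q\text{LS})\qquad
\min_{x\in\R^N}\Big\{T_\lambda(x)=\frac12\|Ax-y\|_2^2
+\lambda\sum_{i=1}^N|x_i|^q\Big\},
\end{equation}
where $0<q<1$, $\lambda>0$, $y\in\R^m$, and $A\in\R^{m\times N}$ is an
arbitrary matrix with columns $A_1,\dots,A_N$. Thresholding algorithms
for this problem fix a step size $\mu>0$ and follow each gradient step
on the quadratic term with the set-valued scalar operator
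\begin{equation}\label{prox}
\prox(z)=\arg\min_{v\in\R}\Big\{\frac{(v-z)^2}{2\mu}+\lambda|v|^q\Big\}.
\end{equation}

\subsection{The Gauss-Seidel iteration}

The algorithm GAITA of Zeng, Peng and Lin \cite{ZPL} starts from any
$x^0\in\R^N$ and changes one coordinate at a time. At step $n$ it takes
the index $i\in\{1,\dots,N\}$ with $i\equiv n+1\pmod N$ and sets
\begin{equation}\label{gaita}
x_i^{n+1}\in\prox\big(x_i^n-\mu A_i^T(Ax^n-y)\big),\qquad
x_j^{n+1}=x_j^n\quad(j\ne i).
\end{equation}
In \cite{ZPL} a specific rule chooses among the minimizers in
(\ref{prox}). Here any choice is allowed. Put
$L_{\max}=\max_i\|A_i\|_2^2$. The main theorem of that paper
\cite[Theorem 3.10]{ZPL} states that $\{x^n\}$ converges to a stationary
point if $0<\mu<L_{\max}^{-1}$.

\subsection{Why isolated points?}

It is easy to see that the iterates are bounded, that the steps tend to
zero, and that all limit points are stationary. Such a sequence
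converges as soon as one of its limit points is isolated from the
others. The difficulty, as noted after Theorem 3.3 of \cite{ZPL}, is
that the limit points might fill a continuum. This raises two questions.
\begin{enumerate}
\item[(Q1)] Can ($l_q$LS) have a continuum of stationary points at all?
\item[(Q2)] If not, can this be shown by elementary means?
\end{enumerate}

\subsection{Related Literature}

The established approach leaves (Q1) aside and bounds the length of the
trajectory by means of the Kurdyka-{\L}ojasiewicz (KL) inequality. It
was developed for analytic objectives in \cite{AMA}, for proximal
gradient methods in \cite{ABS}, and for their block-cyclic versions in
\cite{BST}. It is the approach of \cite{ZPL}, and it remains in use for
($l_q$LS); see \cite[Theorem 4.7]{BLY}. The shortest earlier proof known
to us treats a full sweep of GAITA as one step of the method of
\cite{BST}. That proof takes as given the KL inequality, a substantial
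theorem of semianalytic or o-minimal geometry (see \cite{BM} for the
analytic case).

Other convergence results impose restrictions: a rational $q$ for the
Jacobi iteration in \cite{BLR}, or a restricted isometry condition for
cyclic descent in \cite{MS}. It is also known that ($l_q$LS) has
finitely many local minimizers \cite{CXY,HLMY}. This does not answer
(Q1), since stationary points may be saddle points.

Several of our ingredients have precedents. Proving convergence by
excluding a continuum of limit points goes back to Ostrowski \cite{O};
see also \cite[Lemma 4.10]{MoS}. Woodworth and Chartrand \cite{WC} use
this strategy for a different penalty. Our Lemma \ref{bound} is a
complex counterpart of the lower bounds on nonzero entries in
\cite{CXY}. The choice of a maximal family of independent gradients in
Lemma \ref{field} is a classical device for rings closed under
differentiation; see, for example, \cite{W}. Theorem \ref{isolated} is
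modeled on the fact that a bounded complex algebraic set is finite.

\subsection{Contributions}

We answer (Q1) negatively and (Q2) positively: every nonempty set of
stationary points has an isolated point (Theorem \ref{isolated}). To our
knowledge this is new for general $A$ and $q$. Its proof needs only the
inverse function theorem, the local existence theorem for differential
equations, and basic function theory of one complex variable. The
convergence theorem of \cite{ZPL} follows at full strength (Theorem
\ref{main}), without any gradient inequality or relative error estimate.

\subsection{Organization}

Section 2 collects preliminaries, Section 3 contains the convergence
analysis, and Section 4 concludes. Proofs that do not directly follow
their statements are given in full in the Appendix.

\section{Preliminaries}

Let
\[
\eta=\big(2\lambda\mu(1-q)\big)^{\frac1{2-q}},\qquad
\tau=\frac{2-q}{2-2q}\,\eta=\frac\eta2+\lambda\mu\eta^{q-1}.
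\]
As in \cite{ZPL}, a point $x\in\R^N$ is called \textbf{stationary} if
\begin{enumerate}
\item[(a)] $|x_i|\ge\eta$ whenever $x_i\ne0$;
\item[(b)] $A_i^T(Ax-y)+\lambda q\sgn(x_i)|x_i|^{q-1}=0$ whenever
$x_i\ne0$;
\item[(c)] $|A_i^T(Ax-y)|\le\tau/\mu$ whenever $x_i=0$.
\end{enumerate}
These conditions come from the following known facts \cite{BLR,MS}.

\begin{lemma}\label{scalar}
Let $v\in\prox(z)$. If $v\ne0$, then $|v|\ge\eta$ and
$v-z+\lambda\mu q\sgn(v)|v|^{q-1}=0$. If $v=0$, then $|z|\le\tau$. In
particular, $x$ is stationary if
$x_i\in\prox(x_i-\mu A_i^T(Ax-y))$ for every $i$.
\end{lemma}

\begin{proof}
The point $v$ minimizes $h(t)=t^2/2-zt+\lambda\mu|t|^q$, and $h(0)=0$.
If $v\ne0$, then $h'(v)=0$ and
$0\ge h(v)-vh'(v)=-v^2/2+\lambda\mu(1-q)|v|^q$, so $|v|\ge\eta$.
If $v=0$, then $h(\pm\eta)\ge0$, which says that $|z|\le\tau$.
\end{proof}

We also use Cauchy's existence theorem in its textbook form
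\cite[Chapter 1, Section 8]{CL}.

\begin{lemma}\label{cauchy}
Let $V:\C^K\to\C^K$ be holomorphic, with $\|V(w)\|_\infty\le C$ for
$\|w-w^0\|_\infty\le1$. Then the problem $\gamma'=V(\gamma)$,
$\gamma(t_0)=w^0$ has a holomorphic solution on a disc $|t-t_0|<\rho$,
where $\rho>0$ depends only on $C$ and $K$. Any two holomorphic
solutions agree near $t_0$.
\end{lemma}

\section{Convergence Analysis}

We first record the routine properties of the iterates. We then study
the stationary points, with no reference to the algorithm, and deduce
global convergence.

\subsection{Subsequential Convergence}

The next property is all that the convergence proof needs to know about
GAITA. It also appears in \cite{ZPL}, and we reprove it in Appendix A.1.

\begin{property}\label{basic}
Let $\{x^n\}$ satisfy (\ref{gaita}) with $0<\mu<L_{\max}^{-1}$. Then
$\{x^n\}$ is bounded, $\|x^{n+1}-x^n\|_2\to0$, and every limit point of
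$\{x^n\}$ is stationary.
\end{property}

\begin{property}\label{ostrowski}
Suppose that $\|x^{n+1}-x^n\|_2\to0$ and that $x^*$ is an isolated point
of the set of limit points of $\{x^n\}$. Then $x^n\to x^*$.
\end{property}

\begin{proof}
Choose $\varepsilon>0$ such that $x^*$ is the only limit point with
$\|x-x^*\|_2\le2\varepsilon$. For all large $n$, the iterate $x^n$
avoids the compact shell $\varepsilon\le\|x-x^*\|_2\le2\varepsilon$, and
the steps are shorter than $\varepsilon$. The sequence visits the ball
$\|x-x^*\|_2<\varepsilon$ infinitely often, so it eventually stays
there. Hence it is bounded and $x^*$ is its only limit point.
\end{proof}

\subsection{Global Convergence}

Consider the points $x$ with a given sign vector $\sigma\ne0$, and
number the coordinates so that the support of $\sigma$ is
$\{1,\dots,K\}$. For $1\le i\le K$, write
\begin{equation}\label{change}
x_i=\sigma_ie^{-w_i},\qquad B_i=\sigma_iA_i,\qquad
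r(w)=y-\sum_{j=1}^Ke^{-w_j}B_j.
\end{equation}
Then $r(w)=y-Ax$, and condition (b) becomes
\begin{equation}\label{system}
B_i^Tr(w)=\lambda q\,e^{(1-q)w_i},\qquad i=1,\dots,K.
\end{equation}
These equations make sense for complex $w$. Let $Z\subseteq\C^K$ be the
set of all their solutions, and put
\[
H_M=\{w\in\C^K:\re w_j\le M\text{ for all }j\}.
\]
The structure of ($l_q$LS) enters through the following bound, proved in
Appendix A.2.

\begin{lemma}\label{bound}
$Z\subseteq H_M$ for some $M\in\R$.
\end{lemma}

Next, let $\mathcal E$ be the set of finite real linear combinations of
the functions $w\mapsto e^{\alpha^Tw}$ with $\alpha\in[0,\infty)^K$. It
contains the real constants and is closed under sums, products and
partial derivatives. Its members are entire, real on $\R^K$, and bounded
on every $H_M$. The next lemma, proved in Appendix A.3, provides a
vector field tangent to any set without isolated points.

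\begin{lemma}\label{field}
Let $S\subseteq\R^K$ be nonempty and without isolated points, and let
$\mathcal I=\{f\in\mathcal E:f=0\text{ on }S\}$. Then there are
$V\in\mathcal E^K$ and $s\in S$ such that $V(s)\ne0$ and the operator
$Df=V^T\nabla f$ maps $\mathcal I$ into $\mathcal I$.
\end{lemma}

If $S\subseteq Z$, the trajectory of $V$ through $s$ stays in $Z$ even
for complex times. Lemma \ref{bound} and Liouville's theorem then force
it to be constant, although $V(s)\ne0$. Appendix A.4 carries this out
and proves the following theorem.

\begin{theorem}\label{isolated}
Every nonempty set of stationary points of ($l_q$LS) has an isolated
point.
\end{theorem}

We can now prove the main theorem of \cite{ZPL}. The finite step
convergence of supports and signs \cite[Theorem 3.7]{ZPL} comes with it.

\begin{theorem}\label{main}
Let $x^0\in\R^N$ be arbitrary, let $0<\mu<L_{\max}^{-1}$, and let
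$\{x^n\}$ satisfy (\ref{gaita}). Then $\{x^n\}$ converges to a
stationary point $x^*$, and $\sgn(x^n)=\sgn(x^*)$ for all large $n$.
\end{theorem}

\begin{proof}
By Property \ref{basic}, the limit points form a nonempty set of
stationary points. By Theorem \ref{isolated}, this set has an isolated
point $x^*$. By Property \ref{ostrowski}, $x^n\to x^*$.

For $n\ge N$, Lemma \ref{scalar} shows that each coordinate of $x^n$ is
zero or has modulus at least $\eta$. The same holds for $x^*$, so the
signs agree once $\|x^n-x^*\|_2<\eta$.
\end{proof}

\subsection{Comparison with the KL Proof}

Both proofs begin with Property \ref{basic}. From there, \cite{ZPL}
identifies the support, builds an auxiliary sequence, and estimates its
gradients. It then invokes the KL inequality and the abstract
convergence theorem \cite[Theorem 2.9]{ABS}. Property \ref{ostrowski}
and Appendices A.2--A.4 replace all of this, including the proofs of the
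two imported theorems. The KL argument does yield one more conclusion,
the finite length of the trajectory. This is not part of
\cite[Theorem 3.10]{ZPL}, and our argument does not give it.

We also avoid a delicate step. Lemma 3.9 of \cite{ZPL} bounds the whole
gradient on the support by a multiple of a single coordinate step, and
this fails as stated. For example, let $A$ be the $2\times2$ identity,
$y_1=y_2=a+\lambda qa^{q-1}$ with $a$ large, and $x^0=(a,a+1)$. Then
$x_1^n=a$ and $x_2^n>a$ for all $n$, so every other step is zero while
the gradient never vanishes. The KL proof is repaired by estimating over
full sweeps, as in \cite{BST}. Ours needs no such estimate.

\section{Conclusion}

We have given an elementary proof that GAITA converges for
$0<\mu<L_{\max}^{-1}$. It consists of two independent parts.
\begin{enumerate}
\item[(i)] Every nonempty set of stationary points of ($l_q$LS) has an
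isolated point, whatever $A$, $y$, $\lambda>0$ and $q\in(0,1)$ are.
\item[(ii)] The iterates are bounded, their steps tend to zero, and
their limit points are stationary.
\end{enumerate}
Since (i) concerns the problem alone, every algorithm for ($l_q$LS) that
satisfies (ii) converges as well.

\section*{Appendix}

\subsection*{A.1. Proof of Property \ref{basic}}

Let $i$ be the index updated at step $n$, and put $d=x_i^{n+1}-x_i^n$
and $g=A_i^T(Ax^n-y)$. Comparing the minimizer $x_i^{n+1}$ with the
competitor $x_i^n$ in (\ref{prox}) gives
\[
gd+\lambda|x_i^{n+1}|^q-\lambda|x_i^n|^q\le-\frac{d^2}{2\mu}.
\]
The quadratic term of $T_\lambda$ changes by
$gd+\frac12\|A_i\|_2^2d^2$, so
\[
T_\lambda(x^{n+1})\le T_\lambda(x^n)
-\frac12\Big(\frac1\mu-L_{\max}\Big)\|x^{n+1}-x^n\|_2^2.
\]
As $T_\lambda$ is nonnegative and coercive, the sequence is bounded and
its steps tend to zero.

Let $x^{n_k}\to x^*$ and fix $i$. Increase each $n_k$ by less than $N$
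so that $i$ is the index updated at step $n_k$. Since the steps tend to
zero, both $x^{n_k}$ and $x^{n_k+1}$ tend to $x^*$. The function
minimized in (\ref{prox}) is jointly continuous in $(v,z)$, so $\prox$
has a closed graph. Passing to the limit in (\ref{gaita}) gives
$x_i^*\in\prox(x_i^*-\mu A_i^T(Ax^*-y))$. By Lemma \ref{scalar}, $x^*$
is stationary. \qed

\subsection*{A.2. Proof of Lemma \ref{bound}}

For $J\subseteq\{1,\dots,K\}$, let $Z_J$ be the set of $w\in Z$ with
$\{j:\re w_j<0\}=J$. On $Z_J$, the equations (\ref{system}) give
\[
|B_j^Tr(w)|\le\lambda q\qquad(j\in J).
\]
Also $|e^{-w_j}|\le1$ for $j\notin J$. Hence, for every $h\in\R^m$
orthogonal to all $B_j$ with $j\in J$, the definition of $r$ gives
\[
|h^Tr(w)|\le|h^Ty|+\sum_{j\notin J}|h^TB_j|.
\]
These vectors $h$ and the $B_j$ with $j\in J$ together span $\R^m$, so
$r$ is bounded on $Z_J$. There are finitely many sets $J$, so $r$ is
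bounded on $Z$. By (\ref{system}), each $e^{(1-q)\re w_i}$ is then
bounded on $Z$, and the claim follows because $q<1$. \qed

\subsection*{A.3. Proof of Lemma \ref{field}}

Choose $s\in S$ and $f_1,\dots,f_k\in\mathcal I$ such that
$\nabla f_1(s),\dots,\nabla f_k(s)$ are linearly independent, with
$k\ge0$ as large as possible over all such choices. If $k=K$, the map
$(f_1,\dots,f_K):\R^K\to\R^K$ is injective near $s$ by the inverse
function theorem. It vanishes on $S$, so $s$ would be isolated in $S$.
Hence $k<K$.

Complete these gradients to a basis of $\R^K$ by vectors
$c_{k+1},\dots,c_K$, and define $V$ by
\[
V(w)^T\xi=\det\big(\nabla f_1(w),\dots,\nabla f_k(w),\,\xi,\,
c_{k+2},\dots,c_K\big),\qquad\xi\in\C^K.
\]
The components of $V$ are cofactors of this matrix, so they belong to
$\mathcal E$. Taking $\xi=c_{k+1}$ shows that $V(s)\ne0$. If
$f\in\mathcal I$, then by the maximality of $k$ the vectors
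$\nabla f_1,\dots,\nabla f_k,\nabla f$ are linearly dependent at every
point of $S$. Thus $V^T\nabla f\in\mathcal E$ vanishes on $S$. \qed

\subsection*{A.4. Proof of Theorem \ref{isolated}}

Suppose that a nonempty set $X$ of stationary points has no isolated
point. By (a), stationary points with different sign vectors are at
least $\eta$ apart. Passing to a subset, we may therefore assume that
all points of $X$ have the same sign vector $\sigma$. Here $\sigma\ne0$,
since $X\ne\{0\}$. The substitution (\ref{change}) maps $X$
homeomorphically onto a set $S\subseteq Z\cap\R^K$. Take $\mathcal I$,
$V$, $s$ and $D$ from Lemma \ref{field}.

Let $\gamma$ be the power series solution of
\[
\gamma'(t)=V(\gamma(t)),\qquad\gamma(0)=s,
\]
and let $R\in(0,\infty]$ be its radius of convergence, that is, the
least of the radii of its components. By the identity theorem, the
differential equation holds on the whole disc $|t|<R$.

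\emph{The curve stays in $Z$.} The set $Z$ is the common zero set of the
functions
\[
F_i(w)=e^{w_1+\dots+w_K}\big(B_i^Tr(w)-\lambda q\,e^{(1-q)w_i}\big),
\qquad i=1,\dots,K.
\]
The first factor clears the negative exponents, so $F_i\in\mathcal E$,
and hence $F_i\in\mathcal I$. Since $D\mathcal I\subseteq\mathcal I$,
the chain rule gives
\[
(F_i\circ\gamma)^{(l)}(0)=(D^lF_i)(s)=0\qquad\text{for all }l\ge0.
\]
Thus $F_i\circ\gamma\equiv0$. By Lemma \ref{bound},
$\gamma(t)\in Z\subseteq H_M$ for $|t|<R$.

\emph{The curve is entire.} The field $V\in\mathcal E^K$ is bounded on
$H_{M+1}$. By Lemma \ref{cauchy}, there is a single $\rho>0$ such that
the Taylor series of $\gamma$ at every point of the disc $|t|<R$ has
radius of convergence at least $\rho$. If $R$ were finite, $\gamma$
would continue analytically across every point of the circle $|t|=R$.
But a power series always has a singular point on its circle of
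convergence. Hence $R=\infty$.

Each $e^{\gamma_j(t)}$ is now an entire function bounded by $e^M$, so it
is constant by Liouville's theorem. Therefore $V(s)=\gamma'(0)=0$, which
contradicts $V(s)\ne0$. \qed

\end{document}
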